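# A polylogarithmic space deterministic streaming algorithm for approximating the distance to a union of k increasing subsequences

Claude

*Autonomous unpublished manuscript*

## Abstract

For a sequence $f$ of $n$ integers from $[m]$, let $\mathbf{DM}_k(f)$ be the least number of entries that must be deleted so that the rest is a union of $k$ increasing subsequences. The case $k=1$ is the distance to monotonicity, which Naumovitz and Saks approximated within a factor $1+\varepsilon$ by a deterministic streaming algorithm using $O(\varepsilon^{-2}\log^5 n\log m)$ space. We extend their theorem to every $k$. Given $n$, $k$ and $0<\varepsilon\le 1$, our deterministic one-pass algorithm approximates all of $\mathbf{DM}_1(f),\dots,\mathbf{DM}_k(f)$ within a factor $1+\varepsilon$, in space polynomial in $k$, $1/\varepsilon$, $\log n$ and $\log m$. To our knowledge no such algorithm was known for $k=2$, even with randomization. For $k=1$, a simplified version uses $O(\varepsilon^{-1}(\log^5 n+\log^3 n\log m))$ bits.

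We also show that deterministic algorithms need $\Omega(k\varepsilon^{-1}\log(\varepsilon n/k)\log n)$ bits when $m\ge n^3$ and $\varepsilon n\ge 16k$.

## 1 Introduction

The input is a function $f:[n]\to[m]$, read once from left to right. We write $\mathbf{DM}_k(f)$ for $n$ minus the largest size of a union of $k$ increasing subsequences of $f$. It measures how far the stream is from being an interleaving of $k$ sorted streams.

When the entries are distinct, $\mathbf{DM}_k(f)$ has two other descriptions. It is the number of deletions needed to destroy all decreasing subsequences of length $k+1$. By Greene's theorem [7], it is also the number of boxes below row $k$ in the Robinson–Schensted tableau of $f$.

An approximation of $\mathbf{DM}_1$ says little about $\mathbf{DM}_2$: two interleaved sorted streams can have $\mathbf{DM}_1=n/2$ and $\mathbf{DM}_2=0$.

**Previous Results.** For $k=1$, Gopalan, Jayram, Krauthgamer and Kumar [3] showed that exact computation takes $\Omega(n)$ space, and gave a randomized $(4+\varepsilon)$-approximation in polylogarithmic space. Ergun and Jowhari [4] obtained the factor $2+\varepsilon$ deterministically. Saks and Seshadhri [2] reached $1+\varepsilon$ with a randomized algorithm that stores $O(\varepsilon^{-1}\log^2 n)$ words. The work closest to ours is that of Naumovitz and Saks [1]. They reached $1+\varepsilon$ deterministically in space $O(\varepsilon^{-2}\log^5 n\log m)$, and proved a deterministic lower bound of $\Omega(\varepsilon^{-1}\log^2 n)$.

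For $k\ge2$, patience sorting decides whether $\mathbf{DM}_k(f)=0$ while storing $O(k)$ values. Berendsohn [5] studies such pattern detection problems in streams, and shows that every fixed non-monotone pattern requires space polynomial in $n$. Monotone patterns have also been studied in property testing [6]. We know of no earlier polylogarithmic space $(1+\varepsilon)$-approximation of $\mathbf{DM}_k$ for any $k\ge 2$.

**Our Contributions.** For known $n$ and $0<\varepsilon\le1$, we approximate $\mathbf{DM}_1,\dots,\mathbf{DM}_k$ deterministically within a factor $1+\varepsilon$, using

$$O\big(k^{10}\varepsilon^{-2}\log^{10}n+k^4\varepsilon^{-1}\log^4 n\log m\big)$$

bits (Theorem 3.1). The space remains polylogarithmic even when $k$ is polylogarithmic.

Taking differences of the estimates gives each of the first $k$ row lengths $\rho_j$ of the tableau to within $\varepsilon(\rho_j+\rho_{j+1}+\cdots)$. Together with [5], the theorem also identifies the fixed patterns whose deletion distance, on streams of distinct integers, has a multiplicative approximation in polylogarithmic space. They are exactly the monotone ones.

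The exponents above are larger than those of [1], and we do not claim that they are optimal. For $k=1$ most of our data structure is unnecessary, and what remains improves the bound of [1] (Theorem 6.1), though it does not match the randomized bound of [2]. Section 7 shows that for deterministic algorithms the dependence on $k$ must be at least linear.

Like [1], and like deterministic algorithms for biased quantiles [11], we compress at the end of each dyadic block of the stream. In [1] a block is summarized without regard to the rest of the input. For $k=2$ this is impossible (Proposition 7.1).

Our algorithm instead rounds the past values up to a small set of *keys*, and solves the rounded instance exactly. It chooses the keys of a block by looking at longer windows that end with that block. Rounding can be made cheap relative to the deletions inside a window, except when the optimal solution is constrained by what came before the window. The main step of the analysis shows that such exceptions occur fewer than $k$ times for each window, each block length and each of the $k$ subsequences.

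We also use the tableau theory of Knuth [8] and Greene [7], and a form of the lattice of $k$-families of Greene and Kleitman [9].

## 2 Preliminaries

Replacing $f(t)$ by $nf(t)-t+1$ makes the entries distinct and preserves the strictly increasing subsequences. Appending large increasing entries changes no $\mathbf{DM}_k$. So we assume that the entries are distinct, that $n$ is a power of two, and that $k\le n$. Put $L=\log_2 n+1$.

Let $(S,\triangleleft)$ be a finite poset.

- An *ideal* is a set $X\subseteq S$ such that $p\triangleleft q$ and $q\in X$ imply $p\in X$.
- $D_j(S)$ is the least number of elements whose removal leaves a union of $j$ antichains. Thus $D_0(S)=|S|$. For $j\ge1$ put $\rho_j(S)=D_{j-1}(S)-D_j(S)$.
- $A_c(S)$ is the largest size of a union of $c$ chains.

The *inversion order* of a sequence $g$ has $p\triangleleft q$ when $p<q$ and $g(p)>g(q)$. Its antichains are the weakly increasing subsequences, and its chains are the strictly decreasing ones. We use two classical facts about the tableau obtained from a word by Schensted row insertion.

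- (Greene [7]) For the inversion order of a word, $\rho_1\ge\rho_2\ge\cdots$ are the row lengths of the tableau, and $A_c=\sum_j\min(\rho_j,c)$.
- (Knuth [8]) Reading the rows of a tableau from the last to the first gives a word with that tableau. Replacing a contiguous part of a word by a word with the same tableau does not change the tableau of the whole.

In particular, if $S$ is an inversion order with $D_k(S)\le c$, then

$$A_c(S)=\sum_{j\le k}\min(\rho_j(S),c)+D_k(S)\le (k+1)c. \tag{2.1}$$

We encode unions of antichains by labels.

- For integers $x,y$, write $x\sqsubseteq y$ if $x<y$, or if $x=y$ and this number is even. Note that $x'\le x\sqsubseteq y\le y'$ implies $x'\sqsubseteq y'$.
- A *labeling* of $S$ is a map $\lambda:S\to\mathbb Z$ with $\lambda(p)\sqsubseteq\lambda(q)$ whenever $p\triangleleft q$. Its *cost* $|\lambda|$ is the number of elements with even labels. Adding an even constant to a labeling gives a labeling of the same cost.
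- A *$j$-labeling* is a labeling with values in $[0,2j]$.
- Let $\lambda$ be a labeling of $S$ and $\alpha$ a labeling of an ideal $X$. Then $\lambda\wedge\alpha$ equals $\min(\lambda,\alpha)$ on $X$ and $\lambda$ on $S\setminus X$. The map $\lambda\vee\alpha=\max(\lambda,\alpha)$ is defined on $X$ only.

The next proposition collects facts of a standard kind (compare [9, 10]).

**Proposition 2.1.** *Let $X,Y$ be ideals of a finite poset $S$.*

1. *$D_j(S)$ is the minimum cost of a $j$-labeling. If $O\subseteq S$ has no chain of $j+1$ elements, there is a $j$-labeling that is odd exactly on $O$. If also $O\cap X$ has no chain of $j$ elements, this labeling is at most $2j-2$ on $X$.*
2. *If $\lambda$ is a labeling of $S$ and $\alpha$ a labeling of $X$, then $\lambda\wedge\alpha$ and $\lambda\vee\alpha$ are labelings, and $|\lambda\wedge\alpha|+|\lambda\vee\alpha|=|\lambda|+|\alpha|$.*
3. *$D_j(X\cup Y)+D_j(X\cap Y)\le D_j(X)+D_j(Y)$.*
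4. *$\rho_j(X)\le\rho_j(S)$ for $j\ge1$.*

*Proof.* (1) The elements with a given odd label form an antichain, so a $j$-labeling costs at least $D_j(S)$. Given $O$, let $h(q)$ be the largest size of a chain in $O$ all of whose elements are $\trianglelefteq q$. Label $q$ by $2h(q)-1$ if $q\in O$, and by $2h(q)$ otherwise. This labeling has the stated properties. Taking $O$ to be a largest union of $j$ antichains gives cost $D_j(S)$.

(2) Let $p\triangleleft q$. If $q\in X$, then $p\in X$, and the required relations for the minimum and the maximum follow from the monotonicity of $\sqsubseteq$. If $q\notin X$, the label of $q$ is unchanged in $\lambda\wedge\alpha$ and that of $p$ has not risen. At each element of $X$ the two labels are kept or swapped, so the total cost is unchanged.

(3) Extend an optimal $j$-labeling of $X$ to a labeling $\lambda$ of $X\cup Y$ by giving $Y\setminus X$ the label $2j$. Let $\alpha$ be an optimal $j$-labeling of $Y$. Both $\lambda$ and $\lambda\vee\alpha$ equal $2j$ on $Y\setminus X$. Cancelling these elements in (2) gives the inequality.

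(4) Let $\lambda-2$ be an optimal $(j-1)$-labeling of $S$, and $\alpha$ an optimal $j$-labeling of $X$. Then $\lambda\wedge\alpha$ is a $j$-labeling of $S$, and $(\lambda\vee\alpha)-2$ is a $(j-1)$-labeling of $X$. Hence $D_j(S)+D_{j-1}(X)\le D_{j-1}(S)+D_j(X)$. □

## 3 A Polylogarithmic Space Streaming Algorithm

After step $t$ the algorithm holds a set $G_t$ of keys, starting from $G_0=\{\infty\}$. Each index $p\le t$ has a key $\mathrm{key}_t(p)\in G_t$ with $\mathrm{key}_t(p)\ge f(p)$. This assignment is not stored explicitly. Step $t$ has two parts.

- ARRIVE forms $G_t^-=G_{t-1}\cup\{f(t)\}$. It sets $\mathrm{key}^-_t(t)=f(t)$, and $\mathrm{key}_t^-(p)=\mathrm{key}_{t-1}(p)$ for $p<t$.
- SHRINK selects $G_t\subseteq G_t^-$ with $\infty\in G_t$. Then $\mathrm{key}_t(p)$ is the least element of $G_t$ that is at least $\mathrm{key}^-_t(p)$.

This process defines a *rounded sequence* $g$. We maintain a linear order on the indices, along which the keys are nondecreasing. On arrival, $t$ is placed above the indices with key less than $f(t)$ and below all the others. SHRINK applies a nondecreasing map to the keys, so it preserves the invariant. Let $g(p)$ be the final rank of $p$.

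From now on $\triangleleft$ is the inversion order of $g$, and $D_j,\rho_j,A_c$ of a set of indices refer to this order. Thus

$$p\triangleleft q\iff p<q\ \text{ and }\ \mathrm{key}_{q-1}(p)>f(q). \tag{3.1}$$

For every $r$, the sets $\{p\le t:\mathrm{key}_t(p)>r\}$ and $\{p\le t:\mathrm{key}^-_t(p)>r\}$ are ideals.

A *dyadic interval* is a subinterval of $[n]$ of the form $(a,a+2^e]$ with $2^e\mid a$. The *level* of $t$ is the largest $\ell$ with $2^\ell\mid t$, and the *block* of $t$ is $I_t=(t-2^\ell,t]$. The *anchors* at time $t$ are the left endpoints $a$ of the dyadic intervals that contain $t$. There are at most $L$ anchors. Each is either $t-1$ or an anchor at time $t-1$.

For every anchor $a$, and every *threshold* $v$ that is a current key or $-\infty$, the algorithm keeps a *sketch* of the set of indices after $a$ whose current key exceeds $v$. The sketch of a set $S$ determines $|S|$ and $\rho_1(S),\dots,\rho_k(S)$ exactly. Lemma 4.1 constructs these sketches.

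It remains to specify SHRINK, which takes a parameter $\delta>0$. Write

$$S_t(a,v)=\{p\in(a,t]:\mathrm{key}^-_t(p)>v\}.$$

SHRINK keeps $\infty$ and every key $f(p)\in G_t^-$ with $p\notin I_t$. Then, for each *scale* $c\in\{1,2,4,\dots,2n^2\}$, it does the following.

1. Find the smallest anchor $a_c$ with $D_k((a_c,t])\le c$. One exists, since $t-1$ is an anchor.
2. Using (2.1), compute $\Phi_c(v)=A_c(S_t(a_c,v))$ for every threshold $v$.
3. Keep each key $v$ for which $\lfloor\Phi_c(v)/(\delta c)\rfloor$ differs from its value at the preceding threshold.

All other keys are discarded. At the end of the stream, the algorithm reads $D_1([n]),\dots,D_k([n])$ from the sketch with $a=0$ and $v=-\infty$, and outputs them.

**Theorem 3.1. (Main Theorem)** *Let $n,k$ and $0<\varepsilon\le1$ be given, and run the algorithm with $\delta=\varepsilon/(8k^3L^2)$. For every $f:[n]\to[m]$ and every $\kappa\in[k]$, the $\kappa$-th output lies between $\mathbf{DM}_\kappa(f)$ and $(1+\varepsilon)\mathbf{DM}_\kappa(f)$. The algorithm uses*

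$$O\big(k^{10}\varepsilon^{-2}\log^{10}n+k^4\varepsilon^{-1}\log^4 n\log m\big)$$

*bits of space and $\mathrm{poly}(k,1/\varepsilon,\log n)$ arithmetic operations per entry.*

## 4 Proof of the Main Theorem

We need three lemmas. The first two concern the sketches and SHRINK. The third bounds the damage done by one rounding, and is proved in Section 5.

**Lemma 4.1. (Sketches)** *If there are never more than $Q$ keys, each sketch can be maintained with $O(k^2Q)$ counters of $O(L)$ bits and $\mathrm{poly}(k,Q)$ operations per step.*

*Proof.* A *configuration* is a finite multiset of points (time, height). Its *time word* lists the heights in order of time, with ties broken by increasing height. Its *height word* is defined symmetrically. In both words, the weakly increasing subsequences correspond to the families of points that are weakly increasing in both coordinates. By Greene's theorem, the two words have tableaux of the same shape.

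The heights are divided into disjoint ordered ranges, called *bands*, one for each key. A set $S$ of indices gives the configuration $\{(p,g(p)):p\in S\}$, in which each index lies in the band of its key. An *extension* adds points that are later than all existing points and whose heights lie outside the bands. Two configurations with the same keys are *equivalent* if the first $k$ row lengths agree after every common extension, including the empty one.

The sketch of $S$ consists of $|S|$ and an equivalent configuration with at most $k$ times and at most $k$ heights in each band. We store this configuration as a matrix of multiplicities.

During ARRIVE, obsolete anchors are dropped, and the new anchor receives sketches of the empty set. The new threshold $f(t)$ receives copies of the sketches of the preceding threshold. Every sketch then gets a new band for $f(t)$, and those with $v<f(t)$ get one new, latest point in that band. During SHRINK, the sketches of discarded thresholds are dropped, and the band of each discarded key is united with that of the next surviving key.

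These operations preserve equivalence, since each extension of the new configuration comes from an extension of the old one. Two reductions restore the size bounds.

*Reducing the number of times.* Compute the tableau of the time word. Keep its first $k$ rows, and place rows $k,k-1,\dots,1$ at $k$ successive times. Row insertion passes letters only from a row to the next one. So the first $k$ rows after any extension depend only on the first $k$ rows before it, and the new configuration is equivalent to the old.

*Reducing the number of heights in a band.* Suppose there are at most $k$ times. The band contributes a contiguous part of the height word, over an alphabet of $k$ letters. The tableau of that part has at most $k$ rows. Replace the part by these rows, from last to first, giving each row its own height in the band. No extension has a point inside the band, so by Knuth's theorem the shape after any extension is unchanged.

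Both reductions work directly on multiplicities. To insert a weakly increasing run into a row, scan the alphabet upwards and keep a count of the inserted letters that have not yet bumped anything. This gives the time and space bounds. □

**Lemma 4.2. (SHRINK)** *There are always $O(kL^2/\delta)$ keys. Fix a step $t$ and a threshold value $r<\infty$, and put*

$$R^-=\{p\le t:\mathrm{key}_t^-(p)>r\},\qquad R=\{p\le t:\mathrm{key}_t(p)>r\}.$$

*Then $R^-\subseteq R$ and $R\setminus R^-\subseteq I_t$. Let $a$ be an anchor with $W=(a,t]\supseteq I_t$. If a scale $c$ and an integer $j\ge0$ satisfy $D_k(W)\le c$ and $\rho_{j+1}(W\cap R)\le c$, then*

$$D_j(W\cap R)-D_j(W\cap R^-)\le\delta c .$$

*Proof.* Each $\Phi_c$ is nonincreasing, with values in $[0,(k+1)c]$ by (2.1). There are $2L$ scales, so at most $2L(k+1)/\delta$ keys that arrived in $I_t$ survive step $t$. Every prefix of the stream is a disjoint union of at most $L$ blocks. This bounds the number of keys.

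Keys never decrease, so $R^-\subseteq R$. The blocks of all steps in $I_t$ lie inside $I_t$. Hence no key present before $I_t$ is discarded during $I_t$, and the indices before $I_t$ keep their keys. Thus $R\setminus R^-\subseteq I_t$.

Let $W_c=(a_c,t]$, which contains $W$. Let $v$ and $v'$ be the largest elements of $G_t\cup\{-\infty\}$ and $G_t^-\cup\{-\infty\}$, respectively, that are at most $r$. Then $W_c\cap R=S_t(a_c,v)$ and $W_c\cap R^-=S_t(a_c,v')$. No key in $(v,v']$ was kept, so

$$A_c(W_c\cap R)-A_c(W_c\cap R^-)=\Phi_c(v)-\Phi_c(v')\le\delta c. \tag{4.1}$$

To pass from $W_c$ to $W$, give $W_c\cap R$ a second order, in which $p$ precedes $q$ when $p>q$ and $g(p)>g(q)$. Its antichains are the chains of $\triangleleft$, so its deletion number for $c$ antichains is $|S|-A_c(S)$ on any subset $S$. The sets $W\cap R$ and $W_c\cap R^-$ are ideals in this order. Their intersection is $W\cap R^-$, and their union is $W_c\cap R$ because $R\setminus R^-\subseteq W$. Proposition 2.1(3) and (4.1) give

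$$A_c(W\cap R)-A_c(W\cap R^-)\le\delta c .$$

The left side equals

$$\sum_{i\ge 1}\big[\min(\rho_i(W\cap R),c)-\min(\rho_i(W\cap R^-),c)\big].$$

By Proposition 2.1(4), every term is nonnegative. For $i>j$ the truncation at $c$ has no effect, so those terms sum to $D_j(W\cap R)-D_j(W\cap R^-)$. □

**Lemma 4.3. (Repair)** *Let $0\le a\le b'<b$. Let $E$ be an ideal of $[b']$, and let $R^-\subseteq R$ be ideals of $[b]$ with $\Delta=R\setminus R^-\subseteq(b',b]$. Put $X=E\cap(a,b]$ and $Y=R\cap(a,b]$.*

*Let $\lambda$ be a nonnegative labeling of $[b]$ that is at most $2h$ on $E\cup R^-$ and has at most $s$ even labels in $(a,b]$. Suppose that $j=0$, or that $j\ge1$ and*

$$\rho_j(X)>\rho_{j+1}(Y)+s.$$

*Then there is a nonnegative labeling $\lambda'\le\lambda$ of $[b]$ that is at most $2h$ on $R$ and satisfies*

$$|\lambda'|\le|\lambda|+D_j(Y)-D_j(Y\setminus\Delta).$$

*Proof of Theorem 3.1.* By Lemma 4.2 there are at most $Q=O(k^4L^4/\varepsilon)$ keys. Each takes $O(L+\log m)$ bits, including its arrival time. There are $O(LQ)$ sketches, each of $O(k^2QL)$ bits. This gives the space bound, and the time bound follows from Lemma 4.1.

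By (3.1), every antichain of $\triangleleft$ is increasing in $f$. Hence $D_\kappa([n])\ge\mathbf{DM}_\kappa(f)$. The rest of the proof establishes the upper bound.

**A potential.** Fix $\kappa$ disjoint increasing subsequences of $f$ that together omit $\mathbf{DM}_\kappa(f)$ entries. Let $r_1(t)\ge\dots\ge r_\kappa(t)$ be their last values up to time $t$, in sorted order, with $-\infty$ for a subsequence that has not begun. Each $r_i$ is nondecreasing in $t$. Define

$$R^-(t,i)=\{p\le t:\mathrm{key}^-_t(p)>r_i(t)\},\qquad R(t,i)=\{p\le t:\mathrm{key}_t(p)>r_i(t)\}.$$

For the analysis, divide step $t$ into $\kappa+1$ stages, each of which imposes constraints on a labeling $\lambda$.

- The *arrival stage* requires $\lambda\le 2i-2$ on $R^-(t,i)$ for every $i\in[\kappa]$.
- For $i=1,\dots,\kappa$ in turn, the *rounding stage* $(t,i)$ requires $\lambda\le 2i-2$ on $R(t,i)$.

The *potential* after a stage of step $t$ is the minimum cost of a $\kappa$-labeling of $[t]$ that meets all constraints imposed so far. The zero labeling meets them all. Let $\phi(t)$ be the potential at the end of step $t$, with $\phi(0)=0$. Then $D_\kappa([n])\le\phi(n)$.

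A feasible labeling restricts to a feasible labeling for any earlier stage, so the potential never decreases. For a dyadic interval $J=(a,a']$, put $s(J)=\phi(a')-\phi(a)$. An optimal labeling at any stage of a step $t\in J$ has at least $\phi(a)$ even labels in $[a]$, and costs at most $\phi(a')$. Therefore:

$$\text{it has at most } s(J) \text{ even labels in } (a,t]. \tag{4.2}$$

**Arrival stages.** Take an optimal labeling at the end of step $t-1$, and let $h$ be the number of $i$ with $r_i(t)\ge f(t)$. If $h<\kappa$, every $p\triangleleft t$ lies in $R(t-1,h+1)$ by (3.1). So, whatever $h$ is, every $p\triangleleft t$ has label at most $2h$, and we may give $t$ the label $2h$.

If $t$ belongs to one of the fixed subsequences, then $r_h(t)=f(t)$. Every $p\triangleleft t$ then lies in $R(t-1,h)$, and we may give $t$ the odd label $2h-1$ instead.

The new constraints hold, because $R^-(t,i)\setminus\{t\}\subseteq R(t-1,i)$, and $t\in R^-(t,i)$ only when $i>h$. So the arrival stages raise the potential by at most $\mathbf{DM}_\kappa(f)$ in total.

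**Rounding stages.** Consider a stage $(b,i)$ and a dyadic interval $J\supseteq I_b$ with left endpoint $a$. Put $s=s(J)$ and $W=(a,b]$. Applying (4.2) just after the stage gives

$$D_k(W)\le s,\qquad D_{i-1}(W\cap R(b,i))\le s. \tag{4.3}$$

The *type* of $(b,i)$ in $J$ is the least $j\ge0$ with

$$\rho_{j+1}(W\cap R(b,i))\le (k-j)s.$$

By (4.3), the type is at most $i-1\le k-1$. Call $(b,i)$ *settled in $J$* if at least one of the following holds:

(a) its type in $J$ is $0$;

(b) for some $b'<b$ in $J$ of the same level as $b$, the stages $(b',i)$ and $(b,i)$ have the same type in $J$;

(c) $J=[n]$.

We claim that a stage settled in $J$ raises the potential by at most $2k\delta s$. This is clear if $s=0$. Otherwise, let $c$ be the scale with $ks\le c<2ks$. Write $R=R(b,i)$ and $R^-=R^-(b,i)$, and let $\lambda$ be an optimal labeling just before the stage. It suffices to find $j$ with $\rho_{j+1}(W\cap R)\le c$ such that the increase is at most

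$$D_j(W\cap R)-D_j(W\cap R^-), \tag{4.4}$$

since Lemma 4.2 bounds this quantity by $\delta c$.

In cases (a) and (b), let $j$ be the type, and apply Lemma 4.3 with $h=i-1$. If $j=0$, take $E=\emptyset$ and $b'=a$. If $j\ge1$, take $b'$ from (b) and $E=R(b',i)$. Since $b'$ and $b$ have the same level, $b'$ precedes $I_b$, and so $R\setminus R^-\subseteq(b',b]$. The labeling $\lambda$ is at most $2h$ on $E\cup R^-$ by earlier constraints. Equality of the two types gives

$$\rho_j(X)>(k-j+1)s\ge\rho_{j+1}(Y)+s .$$

The lemma therefore applies. The labeling $\lambda'$ it produces meets the new constraint, and it meets the old ones because $0\le\lambda'\le\lambda$. This gives (4.4).

In case (c), let $j=i-1$, so that $\rho_{j+1}(R)\le s\le c$ by (4.3). Let $\alpha$ be an optimal $j$-labeling of $R$. Then $\lambda\wedge\alpha$ is feasible after the stage, and $\lambda\vee\alpha$ restricts to a $j$-labeling of $R^-$. Proposition 2.1(2) gives (4.4). This proves the claim.

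**Summing the increases.** Assign each rounding stage $(b,i)$ to the smallest dyadic interval $J\supseteq I_b$ in which it is settled. Fix $J$, $i$ and the level $\ell$ of $b$.

If $|J|=2^\ell$, at most one such stage is assigned to $J$. If $|J|>2^\ell$, each such stage is unsettled in the half of $J$ that contains $b$. It is then the first stage of its type in that half, among those with this $i$ and $\ell$, and its type lies in $[1,k-1]$. So there are at most $2(k-1)$ of them. Summing over $i$ and $\ell$, at most $2k^2L$ stages are assigned to $J$.

For each of the $L$ possible lengths, the numbers $s(J)$ over the dyadic intervals of that length sum to $\phi(n)$. Hence

$$\phi(n)\le\mathbf{DM}_\kappa(f)+2k^2L\cdot2k\delta\cdot L\,\phi(n)=\mathbf{DM}_\kappa(f)+\tfrac{\varepsilon}{2}\phi(n).$$

Since $\varepsilon\le1$, we conclude that $D_\kappa([n])\le\phi(n)\le(1+\varepsilon)\mathbf{DM}_\kappa(f)$. □

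## 5 Splicing Labelings

This section proves Lemma 4.3. We want to lower $\lambda$ on $\Delta$ by taking its minimum with a good labeling $\mu$ of the window. However, $\mu$ ignores everything before the window, and may conflict with the labels there. We therefore find a decreasing subsequence on which both labelings are odd, and exchange labels on only one side of it. The next lemma supplies this subsequence.

**Lemma 5.1.** *Let a finite poset $U$ be the union of ideals $X$ and $Y$. Let $j\ge1$, and let $\mu$ be an optimal $j$-labeling of $U$. If $Z\subseteq U$ and*

$$|Z|<\rho_j(X)-\rho_{j+1}(Y),$$

*then $X\setminus Z$ contains a chain of $j$ elements on which $\mu$ is odd.*

*Proof.* Suppose not. Apply Proposition 2.1(1) to the set of elements outside $Z$ on which $\mu$ is odd. We get a $j$-labeling $\nu$ of $U$ that is at most $2j-2$ on $X$ and has $|\nu|\le D_j(U)+|Z|$.

Let $\alpha$ be an optimal $j$-labeling of $X$, and put $\nu'=(\nu+2)\wedge\alpha$. This is a $(j+1)$-labeling of $U$ that is at most $2j$ on $X$. The labeling $(\nu+2)\vee\alpha$ of $X$ has values in $[2,2j]$, so it costs at least $D_{j-1}(X)$. By Proposition 2.1(2),

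$$|\nu'|\le|\nu|+D_j(X)-D_{j-1}(X)=|\nu|-\rho_j(X).$$

Now let $\beta$ be an optimal $j$-labeling of $Y$. Since $U=X\cup Y$, the labeling $\nu'\wedge\beta$ is a $j$-labeling of $U$. Also $\nu'\vee\beta$ is a $(j+1)$-labeling of $Y$. Hence

$$D_j(U)\le|\nu'|+\rho_{j+1}(Y)\le D_j(U)+|Z|-\rho_j(X)+\rho_{j+1}(Y)<D_j(U),$$

a contradiction. □

*Proof of Lemma 4.3.* Let $U=X\cup Y$, and let $\mu$ be an optimal $j$-labeling of $U$. Apply Lemma 5.1 with $Z$ the set of elements of $U$ on which $\lambda$ is even. We obtain a chain

$$x_1\triangleleft x_2\triangleleft\dots\triangleleft x_j$$

in $X$ on which both $\lambda$ and $\mu$ are odd. If $j=0$, take the empty chain. We call this chain the *barrier*. Its $\lambda$-labels are distinct odd numbers in $[0,2h]$, so $j\le h$. Put $\hat\mu=\mu+2(h-j)$, which has values in $[2h-2j,\,2h]$.

Say that $p$ is *later* than $q$ if $p>q$, and *higher* than $q$ if $g(p)>g(q)$. Call $q\in U$ *outer* if no barrier element is both later and higher than $q$. Call all other elements of $E\cup R$ *inner*, including those in $[a]$. The barrier lies in $[b']$, so every element of $\Delta$ is outer.

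**Claim.** *If $p\triangleleft q$, $q\in U$, and exactly one of $p,q$ is outer, then $\lambda(p)\sqsubseteq\hat\mu(q)$.*

Note that $p\in E\cup R$, since this set is an ideal. We first show that every barrier element $x$ satisfies $p\triangleleft x$ or $x\triangleleft q$. Suppose neither holds. Then $x\ne p,q$, and $x$ is higher than $p$ or earlier than $p$.

- If $x$ is higher than $p$, it is higher than $q$. As $x\triangleleft q$ fails, $x$ is later than $q$. So $x$ is later and higher than both $p$ and $q$, which is impossible because one of them is outer.
- If $x$ is earlier than $p$, it is earlier than $q$. As $x\triangleleft q$ fails, $x$ is lower than $q$. So $x$ is earlier and lower than both. The inner one of $p,q$ then lies in $U$, so some barrier element $x'$ is later and higher than it. But then $x'$ is later and higher than $x$, which is impossible in a chain.

The barrier elements with $x\triangleleft q$ form an initial segment $x_1,\dots,x_u$, possibly empty. Their $\mu$-labels are distinct and odd, so $\mu(q)\ge 2u$.

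If $u<j$, then $p\triangleleft x_{u+1}\triangleleft\dots\triangleleft x_j$. These $j-u$ barrier elements have distinct odd $\lambda$-labels that are at most $2h$, so $\lambda(p)\le2h-2(j-u)$.

If $u=j$, the same bound holds provided $p\notin\Delta$, because then $p\in E\cup R^-$. And indeed $p\notin\Delta$: otherwise $p$ and $q$ would both be later than the whole barrier, and both would be outer.

In either case $\lambda(p)\le 2(h-j+u)\le\hat\mu(q)$. The middle term is even, which proves the claim.

Now define $\lambda'$ on $[b]$ and $\mu'$ on $U$ as follows. On outer elements,

$$\lambda'=\min(\lambda,\hat\mu),\qquad\mu'=\max(\lambda,\hat\mu).$$

Elsewhere, $\lambda'=\lambda$ and $\mu'=\hat\mu$.

Both maps are labelings. A pair $p\triangleleft q$ of outer elements is handled as in Proposition 2.1(2). The other pairs are as follows.

- For $\lambda'$, if $q$ is not outer, its label is unchanged and that of $p$ has not risen. If $q$ is outer and $p$ is not, then $\lambda(p)\sqsubseteq\lambda(q)$, and $\lambda(p)\sqsubseteq\hat\mu(q)$ by the claim.
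- For $\mu'$, if $p$ is not outer, its label is unchanged and that of $q$ has not fallen. If $p$ is outer and $q$ is not, then $\hat\mu(p)\sqsubseteq\hat\mu(q)$, and $\lambda(p)\sqsubseteq\hat\mu(q)$ by the claim.

We have $0\le\lambda'\le\lambda$. Moreover $\lambda'\le 2h$ on $R$, since $\Delta$ is outer. On $U\setminus\Delta$ the labeling $\mu'$ has values in $[2h-2j,2h]$, so $|\mu'|\ge D_j(U\setminus\Delta)$. Labels have only been kept or swapped, so $|\lambda'|+|\mu'|=|\lambda|+|\mu|$. Therefore

$$|\lambda'|-|\lambda|\le D_j(U)-D_j(U\setminus\Delta)\le D_j(Y)-D_j(Y\setminus\Delta).$$

The last step is Proposition 2.1(3), applied to the ideals $U\setminus\Delta=(E\cup R^-)\cap(a,b]$ and $Y$ of $U$. □

## 6 Algorithm for a single increasing subsequence

When $k=1$, every rounding stage has type $0$ in its own block. SHRINK then needs only counts, and only those of the current block.

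**Theorem 6.1.** *For given $n$ and $0<\varepsilon\le1$, a deterministic one-pass algorithm outputs a number between $\mathbf{DM}_1(f)$ and $(1+\varepsilon)\mathbf{DM}_1(f)$. It uses $O(\varepsilon^{-1}(\log^5n+\log^3n\log m))$ bits and $O(\varepsilon^{-1}\log^4 n)$ operations per entry.*

*Proof.* Take $\delta=\varepsilon/(4L)$. In SHRINK, use $\Phi_c(v)=\min\{c,|S_t(a,v)|\}$, where $a$ is the left endpoint of $I_t$. Keep the full sketch only for anchor $0$ and threshold $-\infty$. For the other pairs, keep just the size of the set.

As in Lemma 4.2, there are at most $Q=O(L^2/\delta)=O(L^3/\varepsilon)$ keys. So there are $O(LQ)$ counters, and a step takes $O(LQ)$ operations.

Consider a stage $(b,1)$, and let $J=I_b$. If $s(J)=0$, the stage does not raise the potential. Otherwise, let $c$ be the scale with $s(J)\le c<2s(J)$. By (4.3), $|I_b\cap R(b,1)|\le s(J)\le c$. So the truncation in $\Phi_c$ has no effect at the two thresholds used in (4.1), and $|R(b,1)\setminus R^-(b,1)|\le\delta c$. Relabeling the elements of this difference by $0$ raises the potential by at most $2\delta s(J)$.

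Distinct steps have distinct blocks. Hence $\phi(n)\le\mathbf{DM}_1(f)+2\delta L\phi(n)$, and we finish as before. □

## 7 Lower bounds

We first show why SHRINK must look outside the current block when $k\ge 2$.

**Proposition 7.1.** *Suppose a deterministic summary of any sequence $w$ of $N$ entries from $[4N+2]$ allows one to decide, for all values $x,y$, whether $\mathbf{DM}_2(x\,w\,y)=0$. Then some summary has $\Omega(N)$ bits.*

*Proof.* Let $w_i\in\{4i,4i+2\}$ for each $i\in[N]$, so that $w$ is increasing. For $x=4i+1$ and $y=4i-1$, the sequence $x\,w\,y$ has a decreasing subsequence of length three exactly when $w_i=4i$. So the summary determines which of $2^N$ sequences was given. □

The next theorem extends the deterministic lower bound of [1], and uses the same device of geometrically growing groups.

**Theorem 7.1.** *Let $0<\varepsilon\le1$, $\varepsilon n\ge16k$ and $m\ge n^3$. Any deterministic one-pass algorithm whose output always lies between $\mathbf{DM}_k(f)$ and $(1+\varepsilon)\mathbf{DM}_k(f)$ uses $\Omega(k\varepsilon^{-1}\log(\varepsilon n/k)\log n)$ bits.*

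*Proof.* Let $N=\lfloor n/(2k)\rfloor$ and $T=\lfloor\log_{1+\varepsilon}(\varepsilon N)\rfloor$, so that $T=\Omega(\varepsilon^{-1}\log(\varepsilon n/k))$. Put $z_0=0$ and $z_\tau=\lfloor(1+\varepsilon)z_{\tau-1}\rfloor+1$. Then $z_\tau>(1+\varepsilon)z_{\tau-1}$ and $T\le z_T\le(1+\varepsilon)^T/\varepsilon\le N$.

Divide $[n^3]$ into $n^2$ *slots* of $n$ consecutive values, and reserve the top slot. Give each pair $(j,\tau)\in[k]\times[T]$ its own $2(n-1)$ consecutive slots, with lexicographically smaller pairs receiving higher slots.

A *prefix* consists of $k$ increasing runs of length $z_T$, in the order $j=1,\dots,k$. For each $\tau$, run $j$ contains the lowest $z_\tau-z_{\tau-1}$ values of one even-numbered slot of $(j,\tau)$. There are $(n-1)^{kT}$ prefixes.

Suppose two prefixes choose different slots for $(j,\tau)$, and take an odd-numbered slot between their choices. Append to both prefixes $k-j+1$ increasing runs of length $N$ inside that slot, each run entirely below the previous one. Pad to length $n$ with increasing values from the top slot.

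Let $z$ be the number of entries of run $j$ above the odd slot. It equals $z_\tau$ for one prefix and $z_{\tau-1}$ for the other. We claim that $\mathbf{DM}_k=z$.

After deleting these $z$ entries, each of runs $j,\dots,k$ can be continued by one appended run. Together with runs $1,\dots,j-1$ and the padding, this gives $k$ increasing subsequences. Conversely, there are $z$ disjoint decreasing subsequences of length $k+1$, each taking one entry from each of runs $1,\dots,j$ and from each appended run. Each of them forces a deletion.

Since $z_\tau>(1+\varepsilon)z_{\tau-1}$, the two outputs must differ. So all prefixes lead to different memory states, and the algorithm uses $\Omega(kT\log n)$ bits. □
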